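# Batched Active Learning under Tsybakov Noise: Minimax Rates for Every Number of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active classification under Tsybakov noise when the labels must be requested in $B$ batches. We determine the exponent of the minimax label complexity for every VC class with at least three classifiers, every noise exponent, and every $B$. There are three possible answers: one for finite classes, one for infinite classes of finite star number, and one for classes of infinite star number. Under high noise the three coincide for sequential learners, but we show that they are polynomially separated for every fixed $B\ge2$. Our bounds allow adaptively chosen batch sizes. They match up to constants independent of $B$, except when the exponent for infinite star number is at or near its noiseless value, where they match up to logarithms. They also identify how many batches recover the sequential rate. Finally, for Hölder regression functions of smoothness at most one, we find the minimax rate up to constants for every $B$.

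## 1 Introduction

An active learner saves labels by using earlier answers to decide what to ask next. When labels come from annotators or laboratory experiments, each such decision costs a round trip, and only a few rounds may be affordable. It is therefore natural to ask how much of the saving survives when the requests are made in $B$ batches.

Under Tsybakov noise with exponent $\beta$, passive learning of a VC class to excess risk $\epsilon$ takes about $\epsilon^{-(2+\beta)/(1+\beta)}$ labels. Hanneke and Yang (2015) showed that a sequential learner needs about $\epsilon^{-2/(1+\beta)}$ labels if the class has finite star number, and the larger of this and $1/\epsilon$ otherwise. Less is known for $B$ batches. Yang and Carbonell (2013) gave an upper bound in terms of the disagreement coefficient. In the worst case, it gives no improvement over passive learning for classes of infinite star number, which include intervals and halfspaces. We know of no earlier lower bound in this model that depends on $B$.

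We show that the label complexity with $B$ batches is $\epsilon^{-\kappa/(1+\beta)}$, up to constant or logarithmic factors, where $\kappa$ is as follows and $\xi=2/\beta$.

| Class | Example | $\kappa$ |
|---|---|---|
| Finite | Any three classifiers | $2$ |
| Infinite, finite star number | Thresholds | $2+\dfrac{2}{(1+\xi)^B-1}$ |
| Infinite star number | Intervals, halfspaces | $\max\Bigl\{1+\beta,\ 2+\dfrac{2}{\xi+\xi^2+\dots+\xi^B}\Bigr\}$ |

In more detail:

- **Upper bounds.** We give a screening algorithm that attains the last rate for every VC class. In particular, two batches always improve polynomially on passive learning. For finite star number, we remove the logarithmic factors and the factor $B$ from the known bound.
- **Lower bounds.** We prove matching lower bounds for every class in each row. For halfspaces, the dependence on the dimension also matches up to a logarithm. We deduce how many batches the sequential rate requires. For infinite star number, this changes from order $\log\log(1/\epsilon)$ to a constant as $\beta$ crosses one.
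- **Nonparametric classes.** For $\alpha$-Hölder regression functions with $\alpha\le1$ and $\alpha\beta\le1$, we determine the label complexity up to constants for every $B$.

### 1.1 Related Work

**Sequential active learning.** Disagreement-based learning with noise goes back to Balcan et al. (2006), and Castro and Nowak (2008) found minimax rates for thresholds and boundary fragments. Hanneke and Yang (2015) introduced the star number and treated all VC classes. Our algorithm uses two of their ideas: simulating repeated queries (Kääriäinen, 2006) within the cells of a finite partition, and using fewer points at higher noise levels. Minsker (2012) and Locatelli et al. (2017) treat Hölder regression functions.

**Batched active learning.** The closest work is that of Yang and Carbonell (2013), discussed in Section 3.1. Gentile et al. (2022) obtain fast rates with logarithmically many retraining rounds. Ben-Eliezer et al. (2022) study rounds for noiseless polynomial threshold functions.

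**Batched bandits.** Exponents given by geometric sums are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019), including nonparametric contextual bandits (Jiang and Ma, 2024). Agarwal et al. (2017) study the search for a biased coin in few rounds. Our lower bounds use the reference batches and bad events of Gao et al. (2019), in the form of Ma et al. (2026), who compare all hard families with one base instance. Ma et al. also remove a factor $B$ from an upper bound by making the last batch dominate a geometric series, as our schedules do.

## 2 Problem Setup

### 2.1 Standard Setting

Let $(X,Y)\in\mathcal X\times\{-1,1\}$ have marginal $P_X$ and regression function $f(x)=\mathbb E[Y\mid X=x]$. Let $\mathcal H$ be a class of at least three classifiers with VC dimension $d<\infty$. We make the usual measurability assumptions, which hold for countable $\mathcal H$.

A distribution is *admissible* if some $h^*\in\mathcal H$ equals $\operatorname{sign}f$ almost surely and
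$$P_X(|f|\le\gamma)\le a\gamma^\beta\qquad\text{for all }\gamma>0.\tag{1}$$
The excess risk of a classifier $h$ is $\mathcal E(h)=\mathbb E[\,|f(X)|\,\mathbf 1\{h(X)\ne h^*(X)\}]$. We write $\Delta(h,h')=P_X(h\ne h')$.

As in Hanneke and Yang (2015), the learner sees an infinite i.i.d. pool of unlabeled points, each carrying one hidden label. In each of $B$ batches it selects a set of pool points and then receives their labels. The set and its size may depend on earlier labels and on private randomness. The learner requests at most $n$ labels on every run and outputs a classifier $\hat h$, not necessarily in $\mathcal H$.

The *label complexity* $\Lambda_B(\epsilon)$ is the least $n$ for which some learner achieves $\mathbb P(\mathcal E(\hat h)\le\epsilon)\ge1-\delta$ under every admissible distribution. We put $\Lambda_\infty=\inf_B\Lambda_B$.

The *star number* $\mathfrak s$ is the supremum of those $K$ for which there are points $x_1,\dots,x_K$ and classifiers $h_0,\dots,h_K\in\mathcal H$ such that, on these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$.

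The parameters $a\ge1$, $\beta>0$ and $\delta\in(0,1/4)$ are fixed and known, and all bounds are for $\epsilon$ below a constant. Constants may depend on these parameters and, unless we say otherwise, on $\mathcal H$. **They never depend on $B$ or $\epsilon$.**

### 2.2 Nonparametric Setting

The protocol is the same, but there is no class $\mathcal H$, and $h^*=\operatorname{sign}f$. A distribution on $[0,1]^D\times\{-1,1\}$ is admissible if it satisfies (1), $P_X$ has a density bounded below by $b\in(0,1]$, and
$$|f(x)-f(x')|\le L\|x-x'\|_\infty^\alpha\qquad\text{for all }x,x'.$$
We assume $0<\alpha\le1$ and $\alpha\beta\le1$. Constants may also depend on $(\alpha,L,D,b)$.

## 3 Standard Setting: Upper Bounds

### 3.1 Preliminaries and Existing Results

For $p>0$, define
$$S_k=S_k(p)=\sum_{j=0}^{k-1}(\beta/p)^j,\qquad \psi_B(p)=\frac{p}{S_B(p)}.$$
These satisfy
$$pS_k=p+\beta S_{k-1},\qquad \psi_B(p)\bigl(1-(\beta/p)^B\bigr)=p-\beta.\tag{2}$$
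By (2), the last two entries of the table in Section 1 are
$$\kappa_B^{\rm thr}=\psi_B(2+\beta),\qquad \kappa_B^{\rm star}=\beta+\max\{1,\psi_B(2)\}.$$

Yang and Carbonell (2013) sample each batch from the region where the surviving classifiers disagree. When the disagreement coefficient is bounded, this gives the exponent $\kappa_B^{\rm thr}$, with a factor $B$ and logarithmic factors. When $\mathfrak s=\infty$, that region need not shrink.

### 3.2 Screening and the Main Upper Bound

Our algorithm shrinks a different set, namely the sampled points whose margin $|f|$ may still be small. For a target margin $\gamma\in(0,1]$ and a parameter $p$, define the thresholds
$$\tau_k=\rho^{B-k}\gamma^{S_k/S_B},\qquad k=0,\dots,B,\tag{3}$$
where $\rho=8^{1/(p-\beta)}$ if $p>\beta$. We use $p\le\beta$ only when $B\le2$, and then set $\rho=1$. The thresholds are non-increasing, with $\tau_0\ge1$ and $\tau_B=\gamma$.

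> **Algorithm 1: Screen$(\gamma,\lambda)$, applied to a source of labels.** Let $n_k=\lceil32\lambda\,4^{B-k}\tau_k^{-2}\rceil$.
> 1. In each batch $k<B$ with $\tau_k<1$, request $n_k$ labels. If their average exceeds $3\tau_k$ in absolute value, stop and return nothing.
> 2. In batch $B$, request $n_B$ labels. Return the sign of their average if its absolute value is at least $\gamma/2$. Otherwise return nothing.

A point that looks easy in an early batch is discarded without a label. An early mistake thus loses a point but never mislabels it, which avoids a factor $\log(1/\epsilon)$. Easy points are handled by parallel copies with larger $\gamma$.

> **Algorithm 2: Multiscale screening.** The parameters are $t,\zeta,C_1,C_2$, and $p=2$.
> 1. Take a finite $\zeta$-cover $\mathcal G\subseteq\mathcal H$ under $\Delta$. Call the cells of the partition generated by $\mathcal G$ *atoms*.
> 2. For $0\le\ell\le\log_2(1/t)$, set $\gamma_\ell=2^\ell t$ and $\lambda_\ell=C_2(\ell+\log 2d)$. Draw $M_\ell=\lceil C_1d\,2^\ell(\ell+1)^3t^{-\beta}\rceil$ independent atoms from $P_X$, called the *probes* of level $\ell$.
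> 3. In parallel, run Screen$(\gamma_\ell,\lambda_\ell)$ on every probe, using labels of fresh pool points in its atom.
> 4. Output any $g\in\mathcal G$ consistent with all returned signs, if one exists.

If $\beta\ge2$ and $B>2$, we use only two batches. This does not change $\kappa_B^{\rm star}$.

**Theorem 1.** *In the setting of Section 2.1, the following hold for every $B\ge1$.*

1. *If $\mathcal H$ is finite, then $\Lambda_B(\epsilon)=O(\epsilon^{-2/(1+\beta)})$.*
2. *If $\mathfrak s<\infty$, then $\Lambda_B(\epsilon)=O(\epsilon^{-\kappa_B^{\rm thr}/(1+\beta)})$.*
3. *For every $\mathcal H$, with a constant independent of $\mathcal H$ and the convention $1/0=\infty$,*
$$\Lambda_B(\epsilon)=O\bigl(\Phi\, d\log(2d)\,\epsilon^{-\kappa_B^{\rm star}/(1+\beta)}\bigr),\qquad \Phi=\min\Bigl\{\log\frac1\epsilon,\ \frac1{\kappa_B^{\rm star}-1-\beta}\Bigr\}^5.$$

**Remark 1.** For $\beta<1$, we have $\Phi\le(1-\beta)^{-5}$ for all $B$. For $\beta=1$, it is bounded for each fixed $B$. For $\beta>1$, it is bounded for the finitely many $B$ with $\kappa_B^{\rm star}>1+\beta$. For larger $B$ the rate is $1/\epsilon$, as in the noiseless case, and our bound has logarithmic factors.

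The proof is in Appendix B.1. To see the exponent in part 3, note that a fraction $O(\tau_{k-1}^\beta)$ of the probes reaches batch $k$, and each costs about $\tau_k^{-2}$ labels there. The schedule balances these products at $\gamma^{-\psi_B(2)}$. With $t\asymp\epsilon^{1/(1+\beta)}$, the lowest level costs about $t^{-\beta-\psi_B(2)}$ labels and the highest about $t^{-1-\beta}$.

## 4 Standard Setting: Lower Bounds

### 4.1 Existing Results for Sequential Learners

The bound $\Omega(\epsilon^{-2/(1+\beta)})$ comes from deciding the sign of one point with margin $t$ and mass $t^\beta$. The bound $\Omega(1/\epsilon)$ for $\mathfrak s=\infty$ comes from finding one flipped point in a noiseless star (Hanneke and Yang, 2015). Neither depends on $B$. We reprove both below for completeness.

### 4.2 Bounds for a Given Number of Batches

Say that $\mathcal H$ *contains $m$-stars* if for every $K$ there are distinct points $x_1,\dots,x_K$ and labels $y_1,\dots,y_K$ such that $\mathcal H$ realizes every labeling differing from $y$ in at most $m$ places. For $m=1$, this says that $\mathfrak s=\infty$.

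**Theorem 2.** *In the setting of Section 2.1, the following hold for every $B\ge1$, even if the learner knows $P_X$.*

1. *For every $\mathcal H$, $\Lambda_B(\epsilon)=\Omega(\epsilon^{-2/(1+\beta)})$.*
2. *If $\mathcal H$ is infinite and $\mathfrak s<\infty$, then $\Lambda_B(\epsilon)=\Omega(\epsilon^{-\kappa_B^{\rm thr}/(1+\beta)})$.*
3. *If $\mathcal H$ contains $m$-stars, then $\Lambda_B(\epsilon)=\Omega(m\,\epsilon^{-\kappa_B^{\rm star}/(1+\beta)})$, with a constant independent of $\mathcal H$ and $m$.*

**Remark 2.** At $B=1$ both exponents equal $2+\beta$, the passive value. For $B\ge2$ we have $2<\kappa_B^{\rm thr}<\kappa_B^{\rm star}<2+\beta$. For example, with $\beta=1$ and two batches, the three rows of the table give $\Theta(\epsilon^{-1})$, $\Theta(\epsilon^{-9/8})$ and $\Theta(\epsilon^{-7/6})$. Sequentially, all three are $\epsilon^{-1}$ up to logarithms.

**Remark 3.** Halfspaces in $\mathbb R^{2m}$ have $d=2m+1$ and contain $m$-stars. Indeed, take $x_i=(i,i^2,\dots,i^{2m})$, and note that $\prod_{j\in F}(i-j)^2-\frac12$ is negative exactly when $i\in F$. Thus the dependence on $d$ in Theorem 1 is tight up to $\log 2d$.

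**Corollary 1** (Batches needed for the sequential rate). *Let $\mathcal H$ be infinite, and let $B$ depend on $\epsilon$.*

- *If $\mathfrak s<\infty$, then $\Lambda_B=O(\Lambda_\infty)$ if and only if $B\ge\log_{1+2/\beta}\log(1/\epsilon)-O(1)$.*
- *If $\mathfrak s=\infty$ and $\beta<1$, then $\Lambda_B=O(\Lambda_\infty)$ if and only if $B\ge\log_{2/\beta}\log(1/\epsilon)-O(1)$.*
- *If $\mathfrak s=\infty$ and $\beta\ge1$, the number of batches needed to match $\Lambda_\infty$ up to polylogarithmic factors is*
$$\begin{cases}(1+o(1))\log_2\log(1/\epsilon),&\beta=1,\\ \bigl\lceil\log_{2/\beta}\frac1{\beta-1}\bigr\rceil,&1<\beta<2,\\ 2,&\beta\ge2.\end{cases}$$

*Proof.* Theorems 1 and 2 are uniform in $B$. Hence $\log(\Lambda_B/\Lambda_\infty)$ equals $\frac{\kappa_B-\kappa_\infty}{1+\beta}\log\frac1\epsilon$, up to an additive $O(1)$ in the first two cases and $O(\log\log\frac1\epsilon)$ in the third. The difference $\kappa_B-\kappa_\infty$ is $\Theta((1+\xi)^{-B})$ if $\mathfrak s<\infty$, and $\Theta(\xi^{-B})$ if $\mathfrak s=\infty$ and $\beta\le1$. If $\mathfrak s=\infty$ and $\beta>1$, it vanishes exactly when $S_B(2)\ge2$. ∎

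Theorem 2 is proved in Appendix B.2. We hide the decisive point inside nested random sets with margins $\gamma_1>\dots>\gamma_B$. Suppose that after $k-1$ batches the learner has taken far fewer than $\gamma_{k-1}^{-2}$ labels near that point. It then cannot tell the point from many decoys of margin $\gamma_{k-1}$, so batch $k$ must be spread over all of them. The new count stays far below $\gamma_k^{-2}$, and the argument repeats.

## 5 Nonparametric Setting

### 5.1 Screening on Dyadic Cubes

Use (3) with $p=2+D/\alpha$, and run the levels $\gamma_\ell=2^\ell t\le1$ in parallel with $\lambda_\ell=(2+\beta)(\ell+1)$. Within a level, let $r_k\le1$ be the largest power of two with $Lr_k^\alpha\le\tau_k/4$. In batch $k$, apply the corresponding step of Screen$(\gamma_\ell,\lambda_\ell)$ to each dyadic cube of side $r_k$ that does not lie in an already discarded cube.

At a point $x$, predict the sign returned by the lowest level that returns one for a cube containing $x$. If there is none, predict $+1$.

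### 5.2 Label Complexity

**Theorem 3.** *In the setting of Section 2.2, for every $B\ge1$,*
$$\Lambda_B(\epsilon)=O\bigl(\epsilon^{-\kappa_B/(1+\beta)}\bigr),\qquad\text{where}\quad\kappa_B=\frac{2+D/\alpha-\beta}{1-\theta^B},\quad\theta=\frac{\alpha\beta}{2\alpha+D}.$$
*If $L\ge16$ and $a\ge2^D$, a matching lower bound holds, even for uniform $P_X$.*

**Remark 4.** For $B=1$ this is the passive rate of Audibert and Tsybakov (2007). As $B\to\infty$ it becomes the active rate of Minsker (2012) and Locatelli et al. (2017). Their algorithms adapt to unknown parameters and have logarithmic factors. As in Corollary 1, the sequential rate is attained up to constants if and only if $B\ge\log_{1/\theta}\log(1/\epsilon)-O(1)$.

The proof is in Appendix B.3.

## 6 Conclusion

We have found the minimax exponent of batched active learning under Tsybakov noise for every VC class and every number of batches, as well as for Hölder classes with $\alpha\le1$ and $\alpha\beta\le1$. We have not determined the logarithmic factor where $\Phi$ is unbounded, or the sharp dependence on $\delta$ and on a finite star number. Unknown noise parameters and smoothness above one are also not covered.

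## Appendix A: Tools and Properties of Screening

Below, $c$ and $C$ denote positive constants that may change from line to line.

By the uniform law of large numbers for VC classes, the pool almost surely determines $\Delta$ on $\mathcal H\times\mathcal H$. A VC class has finite covers under $\Delta$ at every scale. By scanning disjoint subsequences of the pool, the learner can draw independent points from $P_X(\cdot\mid A)$ whenever $P_X(A)>0$.

We use three published facts, each with a universal constant.

- **(F1)** (Blumer et al., 1989.) Let $u,\delta'\in(0,1)$, and draw at least $C(d\log(2/u)+\log(1/\delta'))/u$ i.i.d. points. With probability at least $1-\delta'$, every $h\in\mathcal H$ that agrees with a fixed $h^*\in\mathcal H$ on these points disagrees with it on mass at most $u$.
- **(F2)** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) Suppose that all members of $\mathcal F\subseteq\mathcal H$ agree with $h^*$ outside a set of probability $u$. On $n$ i.i.d. labeled points, the expected supremum over $\mathcal F$ of the absolute difference between empirical and true excess risk relative to $h^*$ is at most $C\sqrt{du/n}$.
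- **(F3)** (Hanneke and Yang, 2015, Theorem 10.) For $h\in\mathcal H$ and $r>0$, the region where two members of $\{h'\in\mathcal H:\Delta(h',h)\le r\}$ disagree has mass at most $\mathfrak s r$.

Condition (1) implies that, for every $\tau>0$,
$$\mathbb E\,e^{-f(X)^2/\tau^2}=\int_0^\infty e^{-u}P_X(|f|\le\tau\sqrt u)\,du\le C\tau^\beta.\tag{4}$$

**Lemma 1.** *The thresholds (3) satisfy $\sum_{k=1}^B4^{B-k}\tau_{k-1}^\beta\tau_k^{-p}\le5\rho^\beta\gamma^{-\psi_B(p)}$.*

*Proof.* By (2), $\tau_{k-1}^\beta\tau_k^{-p}=\rho^{\beta-(p-\beta)(B-k)}\gamma^{-\psi_B(p)}$. If $p>\beta$, the $k$th term of the sum is therefore $2^{-(B-k)}\rho^\beta\gamma^{-\psi_B(p)}$. Otherwise $\rho=1$ and $B\le2$, and the weights sum to at most $5$. ∎

**Lemma 2.** *Let $\lambda\ge1$ and $0<|z|\le1$. Run Screen$(\gamma,\lambda)$ on independent labels whose mean in batch $k$ is within $\tau_k/4$ of $z$.*

- *(a) If $\gamma\le|z|\le2\gamma$, it returns $\operatorname{sign}z$ with probability at least $1-2e^{-\lambda}$.*
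- *(b) It returns $-\operatorname{sign}z$ with probability at most $\exp(-\lambda(1+z^2/\gamma^2))$.*
- *(c) For $0\le k<B$, it is still running after batch $k$ with probability at most $\exp(16-z^2/\tau_k^2)$.*

*Proof.* By Hoeffding's inequality, the average in batch $k$ deviates from its mean by at least $u\tau_k$ in a given direction with probability at most $\exp(-16\lambda4^{B-k}u^2)$.

For (a), stopping in batch $k<B$ requires a deviation of at least $\tau_k/4$, since $\gamma\le\tau_k$. The total probability of this is at most $2\sum_{j\ge1}e^{-\lambda4^j}\le e^{-\lambda}$. Failing in batch $B$ requires a one-sided deviation of $\gamma/4$, which has probability at most $e^{-\lambda}$.

For (b), the wrong sign requires a one-sided deviation of $|z|+\gamma/4$ in batch $B$.

For (c), put $v=|z|/\tau_k$. The claim is trivial if $v\le4$, which covers all $k$ with $\tau_k\ge1$. If $v>4$, the probability is at most $\exp(-16(v-13/4)^2)\le\exp(16-v^2)$. ∎

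## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1 (Upper Bounds)

Take $t=c\,\epsilon^{1/(1+\beta)}$ with $c$ small.

We first record the effect of averaging. Suppose that $\operatorname{sign}f$ is constant on each cell of a finite partition, and let $\bar f$ be the conditional mean of $f$ given the cell. Then $|\bar f|$ is the conditional mean of $|f|$. By Markov's inequality, at least half of any cell with $|\bar f|\le\gamma$ has $|f|\le2\gamma$. Hence $\bar f$ satisfies (1) with $a'=2^{1+\beta}a$. Classifiers that are constant on cells have the same excess risk under $f$ and $\bar f$.

**Part 1.** Use the partition generated by $\mathcal H$. In one batch, request $\lceil t^{-2}\rceil$ labels from each cell of positive mass, and predict the majority in each cell. By Hoeffding's inequality and (4),
$$\mathbb E\,\mathcal E(\hat h)\le\mathbb E\bigl[|\bar f|e^{-\bar f^2/(2t^2)}\bigr]\le Ct\,\mathbb E\,e^{-\bar f^2/(4t^2)}\le Ct^{1+\beta}.$$
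Markov's inequality completes the proof.

**Part 2.** Splitting according to whether $|f|\le\gamma$ gives, for all $h$ and $\gamma>0$,
$$\Delta(h,h^*)\le a\gamma^\beta+\mathcal E(h)/\gamma.\tag{5}$$
Use (3) with $p=2+\beta$ and $\gamma=t$. We maintain $\hat h_k\in\mathcal H$ with $\mathcal E(\hat h_k)\le\tau_k^{1+\beta}$. If $\tau_k\ge1$, any choice works and batch $k$ is empty.

Otherwise, let $V=\{h\in\mathcal H:\Delta(h,\hat h_{k-1})\le(a+1)\tau_{k-1}^\beta\}$, and let $U$ be its disagreement region. By (F3), $\mu=P_X(U)\le C\tau_{k-1}^\beta$. Request
$$n_k=\lceil C_34^{B-k}\tau_{k-1}^\beta\tau_k^{-p}\rceil$$
labels from $P_X(\cdot\mid U)$, and let $\hat h_k$ minimize the empirical error over $V$. If $\mu=0$, keep $\hat h_{k-1}$ instead.

Suppose that the invariant holds at $k-1$. Then $h^*\in V$ by (5), so the case $\mu=0$ is immediate. If $\mu>0$, each $h\in V$ has excess risk $\mathcal E(h)/\mu$ conditionally on $U$. For $j\ge0$, let
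$$V_j=\{h\in V:2^j\tau_k^{1+\beta}<\mathcal E(h)\le2^{j+1}\tau_k^{1+\beta}\}.$$
By (5) and (F3), the members of $V_j$ agree with $h^*$ outside a set of conditional probability at most $C2^j\tau_k^\beta/\mu$. The empirical excess risk of $\hat h_k$ is at most zero. So (F2) and Markov's inequality give
$$\mathbb P(\hat h_k\in V_j)\le C\sqrt{\frac{2^j\tau_k^\beta}{\mu n_k}}\cdot\frac{\mu}{2^j\tau_k^{1+\beta}}\le C\,2^{-j/2}\sqrt{\frac{\tau_{k-1}^\beta\tau_k^{-p}}{n_k}}.$$
For large $C_3$, the sum over $j$ is at most $\delta2^{-(B-k+1)}$. Summing over $k$, we obtain $\mathcal E(\hat h_B)\le t^{1+\beta}$ with probability at least $1-\delta$.

In every nonempty batch $\tau_{k-1}^\beta\tau_k^{-p}\ge1$, so rounding costs only a constant factor. Lemma 1 now gives $\sum_kn_k\le Ct^{-\psi_B(2+\beta)}$.

**Part 3.** We analyze Algorithm 2. Constants in this part do not depend on $\mathcal H$.

*Reduction to atoms.* Choose $g^*\in\mathcal G$ with $\Delta(g^*,h^*)\le\zeta$, and replace each label $Y$ by $Yg^*(X)h^*(X)$. The new regression function $|f|g^*$ satisfies (1) and has constant sign on atoms. Each excess risk changes by at most $\zeta$.

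Assign to each probe, in advance, all pool points that it could query. Each has marginal law $P_X$, and their total number $W$ does not depend on $\zeta$. The runs with the old and new labels therefore coincide with probability at least $1-W\zeta$. Take $\zeta\le\min\{\epsilon/2,\delta/(4W)\}$.

By the averaging observation, we may now treat atoms as points that can be queried repeatedly. We again write $f$ for their regression function. It has sign $g^*$ and satisfies (1) with $a'$.

*No sign is wrong.* By Lemma 2(b) and (4), the expected number of wrong signs is at most
$$C\sum_\ell M_\ell e^{-\lambda_\ell}\gamma_\ell^\beta\le C\,C_1d\sum_{\ell\ge0}2^{(1+\beta)\ell}(\ell+1)^3e^{-\lambda_\ell}.$$
Given $C_1$, choose $C_2$ so that this is at most $\delta/4$ and all $\lambda_\ell\ge2$. When no sign is wrong, $g^*$ is consistent with the signs, so an output $g$ exists.

*Enough signs are returned.* The sets $Z_\ell=\{\gamma_\ell\le|f|<2\gamma_\ell\}$ cover $\{|f|\ge t\}$. Put $\pi_\ell=P_X(Z_\ell)$ and $\omega_\ell=t^\beta2^{-\ell}(\ell+1)^{-2}$. We claim that, outside an event of probability $\delta/4$, every consistent $g$ satisfies
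$$P_X(Z_\ell\cap\{g\ne g^*\})\le\omega_\ell\qquad\text{for all }\ell.\tag{6}$$
Only levels with $\pi_\ell>\omega_\ell$ need an argument. By Lemma 2(a), a level-$\ell$ probe at any point of $Z_\ell$ returns the correct sign with probability at least $1/2$. For the analysis, thin the successful probes so that this probability is exactly $1/2$. The retained probes are i.i.d. from $P_X(\cdot\mid Z_\ell)$. By a Chernoff bound, there are at least $M_\ell\pi_\ell/4$ of them, except with probability $e^{-M_\ell\pi_\ell/16}$.

Apply (F1) with $u=\omega_\ell/\pi_\ell$ and $\delta'=\delta2^{-\ell}/16$. Since $\pi_\ell\le a'(2\gamma_\ell)^\beta$, we have $\log(2/u)\le C(\ell+1)$. Also $M_\ell\pi_\ell\ge C_1d(\ell+1)/u$. For large $C_1$, both the Chernoff bound and (F1) therefore fail with probability at most $\delta'$. Summing over $\ell$ proves (6). Consequently,
$$\mathcal E(g)\le a't^{1+\beta}+\sum_\ell2\gamma_\ell\omega_\ell\le(a'+4)t^{1+\beta}\le\epsilon/2.$$

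*Number of labels.* Write $\psi=\psi_B(2)$. By Lemma 2(c), (4) and Lemma 1, a level-$\ell$ probe uses at most $C\lambda_\ell\gamma_\ell^{-\psi}$ labels in expectation. The expected total is at most
$$Cd\log(2d)\,t^{-\beta-\psi}\sum_{0\le\ell\le\log_2(1/t)}(\ell+1)^42^{-(\psi-1)\ell}.$$
The sum is $O(\Phi)$ if $\psi>1$, and $O(\Phi t^{\psi-1})$ otherwise. Abort before any batch that would take the total above $4/\delta$ times this bound. By Markov's inequality, this happens with probability at most $\delta/4$. The four failure probabilities sum to at most $\delta$. ∎

### B.2 Proof of Theorem 2 (Lower Bounds)

#### B.2.1 Definitions and Auxiliary Lemmas

In each construction $P_X$ is fixed and the regression function is random. We write $\mathbb P_g$ for probability when the labels have regression function $g$, averaging also over the construction if $g$ is random. Let $N(R)$ be the total number of labels requested in a set $R$. We may assume that no pool point is queried twice.

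**Lemma 3** (Change of measure). *Let fixed functions $f,g$ agree outside $R$ and satisfy $|f|,|g|\le\gamma\le1/2$ on $R$. Let $E$ be an event determined by the pool, the learner's randomness and the labels of the first $k$ batches. Suppose that on $E$, at most $T=\gamma^{-2}/1000$ of these labels come from $R$. Then*
$$\mathbb P_f(E)\le\mathbb P_g(E)+\tfrac1{10}\sqrt{\mathbb P_g(E)}.$$

*Proof.* Order the queries within each batch. Let $W$ be the product of the likelihood ratios of the first $\lfloor T\rfloor$ labels from $R$ in the first $k$ batches, or of all of them if there are fewer. Under $g$, each factor has conditional mean one and conditional second moment
$$1+\frac{(f(x)-g(x))^2}{1-g(x)^2}\le1+\frac{16\gamma^2}3.$$
Thus $\mathbb E_gW=1$ and $\mathbb E_gW^2\le e^{16/3000}\le1.01$. On $E$, the variable $W$ is the full likelihood ratio of the first $k$ batches. Hence $\mathbb P_f(E)-\mathbb P_g(E)=\mathbb E_g[(W-1)\mathbf 1_E]$, and Cauchy–Schwarz gives the claim. ∎

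A *sign family of margin $t\le1/2$* is a random regression function $f$ together with $M$ disjoint random *cells*, on which $|f|\le t$. Each cell $Q$ carries a uniform sign $\sigma_Q$ that is independent of everything else and affects $f$ only on $Q$. Let $R$ be a uniformly chosen cell, and let $f^\pm$ be $f$ with $\sigma_R$ set to $\pm1$.

**Lemma 4.** *Consider a sign family, and guesses $\hat\sigma_Q$ computed from $\hat h$ and $Q$. If*
$$\mathbb P_{f^+}\bigl(N(R)>t^{-2}/1000\bigr)\le1/10,\tag{7}$$
*then with probability at least $1/4$ under $\mathbb P_f$, at least $M/5$ guesses are wrong. Condition (7) holds for any number of batches if $n\le Mt^{-2}/20000$.*

*Proof.* Condition on $(f^+,f^-,R)$, and apply Lemma 3 to the event $\{\hat\sigma_R=1,\ N(R)\le t^{-2}/1000\}$. Averaging and using (7) gives
$$\mathbb P_{f^+}(\hat\sigma_R=1)\le\mathbb P_{f^-}(\hat\sigma_R=1)+1/5.$$
So the expected fraction of wrong guesses is at least $2/5$. This fraction is at most one, so it is at least $1/5$ with probability at least $1/4$.

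For the last claim, $\mathbb E_fN(R)\le n/M$. Conditioning on $\sigma_R=1$ gives $\mathbb E_{f^+}N(R)\le2n/M$, and Markov's inequality applies. ∎

The next lemma is the only place where the number of batches restricts the learner.

**Lemma 5.** *Consider a sign family and numbers $\gamma_1,\dots,\gamma_B\in(0,1/2]$ with $\gamma_B=t$. Suppose that there are random sets $R_1,\dots,R_B$ with $R_B=R$, and random regression functions $f_0,\dots,f_{B-1}$, such that:*

- *(i) for $1\le k<B$, the functions $f_k$ and $f^+$ agree outside $R_k$ and are bounded in absolute value by $\gamma_k$ on $R_k$;*
- *(ii) for $1\le k\le B$ and every $x$, we have $\mathbb P(x\in R_k\mid f_{k-1})\le q_k$.*

*If $\sum_{k=1}^B\gamma_k\sqrt{nq_k}\le1/350$, then every $B$-batch learner with budget $n$ satisfies (7).*

The functions $f_k$ need not be admissible, because the budget holds on every run.

*Proof.* Let $N_k$ be the number of labels requested from $R_k$ in the first $k$ batches, and let $T_k=\gamma_k^{-2}/1000$. Define
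$$A_1=\{N_1>T_1\},\qquad A_k=\{N_{k-1}\le T_{k-1},\ N_k>T_k\}\quad(k\ge2).$$
The event in (7) is contained in $\bigcup_kA_k$.

When the labels follow $f_{k-1}$, the run is conditionally independent of $R_k$ given $f_{k-1}$. So (ii) gives $\mathbb E_{f_{k-1}}N(R_k)\le nq_k$, and hence $\mathbb P_{f_{k-1}}(A_k)\le1000nq_k\gamma_k^2$.

Batch $k$ is chosen before its labels are seen, so $A_k$ depends on labels only through the first $k-1$ batches. For $k\ge2$, condition on the construction and apply Lemma 3 on $R_{k-1}$. Averaging with Jensen's inequality gives
$$\mathbb P_{f^+}(A_k)\le1.1\sqrt{\mathbb P_{f_{k-1}}(A_k)}\le35\gamma_k\sqrt{nq_k}.$$
The same bound holds for $A_1$, which depends on no labels. Summing over $k$ proves (7). ∎

**Lemma 6** (Choice of margins). *Let $p>\beta$, $\eta\in(0,1/2]$ and $t\in(0,\eta]$. At least one of the following holds:*

- *(a) $t^{-\psi_B(p)}\le(\rho/\eta)^p\,t^{-(p-\beta)}$.*
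- *(b) There are $\gamma_0=1,\gamma_1,\dots,\gamma_B=t$ with $\gamma_k\le\eta\gamma_{k-1}$ and*
$$\sum_{k=1}^B\bigl(\gamma_k^p\gamma_{k-1}^{-\beta}\bigr)^{1/2}\le2\bigl(\rho^\beta t^{\psi_B(p)}\bigr)^{1/2}.$$

*If $B=1$, then (b) holds for every $p>0$.*

*Proof.* The last claim is immediate. For the first, let $\theta=\beta/p$. By (2), $\psi_B(p)=p-\beta+p\theta^B/S_B$. So (a) holds if $\rho t^{\theta^B/S_B}>\eta$.

Otherwise, put $\gamma_k=\rho^{-(B-k)}t^{S_k/S_B}$ for $k\ge1$. Then $\gamma_k/\gamma_{k-1}\le\rho t^{\theta^{k-1}/S_B}\le\eta$. By (2) and $\gamma_0\ge\rho^{-B}$, we also have $\gamma_k^p\gamma_{k-1}^{-\beta}\le8^{-(B-k)}\rho^\beta t^{\psi_B(p)}$. Summing square roots gives (b). ∎

#### B.2.2 Completion of the Proof

Set $t=(11\epsilon)^{1/(1+\beta)}$ and $\eta=\min\{1/2,2^{-1/\beta}\}$. In each sign family below, the cells are $M$ points, each with margin $t$ and mass at least $t^\beta/(2M)$. The guesses are read off from the values of $\hat h$ at these points. If $M/5$ guesses are wrong, then $\mathcal E(\hat h)\ge t^{1+\beta}/10>\epsilon$. By Lemma 4, condition (7) thus implies failure with probability at least $1/4>\delta$ for some distribution in the family.

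**Part 1.** Among any three classifiers, some two agree at a point $x_0$ and disagree at a point $x_1$. Put mass $t^\beta$ on $x_1$ with $f(x_1)=\pm t$. Put the remaining mass on $x_0$, with the common label and no noise. Lemma 4 with $M=1$ gives $\Lambda_B\ge ct^{-2}$.

**Nested sets.** Parts 2 and 3 share a construction. Given margins as in Lemma 6(b) and an integer $m\ge1$, put
$$K=\lceil mt^{-\beta}\rceil,\qquad K_k=\lfloor K\gamma_k^\beta\rfloor.$$
Then $K_0=K$, $K_B=m$, and
$$K_{k-1}-K_k+1\ge K\gamma_{k-1}^\beta/2.\tag{8}$$
Let $P_X$ be uniform on points $x_1,\dots,x_K$, and take index sets $V_0\supset\dots\supset V_B$ with $|V_k|=K_k$. Set $|f|=\gamma_k$ on $V_k\setminus V_{k+1}$ and $|f|=t$ on $V_B$. Condition (1) holds, because $P_X(|f|\le\gamma_k)=K_k/K\le\gamma_k^\beta$.

**Part 2.** We first find thresholds inside $\mathcal H$, by a Ramsey argument of the kind used by Li et al. (2022). Start with $\mathcal H_0=\mathcal H$. Given an infinite class $\mathcal H_{j-1}$, choose a point $x_j$ where two of its members disagree. Choose $y_j$ so that $\mathcal H_j=\{h\in\mathcal H_{j-1}:h(x_j)=y_j\}$ is infinite, and choose $g_j\in\mathcal H_{j-1}\setminus\mathcal H_j$. Then $g_j(x_i)=y_i$ for $i<j$, and $g_j(x_j)\ne y_j$.

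Color each pair $j<i$ according to whether $g_j(x_i)=y_i$, and pass to an infinite monochromatic subsequence. If equality held throughout, the first $K$ points would form a star centered at $g_{K+1}$ for every $K$, contradicting $\mathfrak s<\infty$. Hence $g_j(x_i)=y_i$ if and only if $i<j$.

Apply Lemma 6 with $p=2+\beta$. In case (a), part 1 gives the claim. In case (b), take $m=1$, and let $V_k$ be a uniformly random subinterval of $V_{k-1}$ of length $K_k$. Write $V_B=\{J\}$. Give $f(x_i)$ the sign $y_i$ for $i<J$, the sign $-y_i$ for $i>J$, and a uniform sign for $i=J$. The Bayes classifier is $g_J$ or $g_{J+1}$, so the distribution is admissible.

Let $R_k=\{x_i:i\in V_k\}$, and obtain $f_k$ from $f$ by setting it to zero on $R_k$. Condition (i) of Lemma 5 holds. Since $V_{k-1}$ is an interval, $f_{k-1}$ depends only on $V_0,\dots,V_{k-1}$. Given these sets, any index lies in $V_k$ with probability at most
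$$\frac{K_k}{K_{k-1}-K_k+1}\le2\gamma_k^\beta\gamma_{k-1}^{-\beta}=:q_k,$$
by (8). Lemmas 5 and 6 now give (7) whenever $n\le ct^{-\psi_B(2+\beta)}$.

**Part 3.** Take the points $x_i$ and labels $y_i$ from an $m$-star. We prove the two terms in $\kappa_B^{\rm star}$ separately.

*The term $mt^{-\beta-\psi_B(2)}$.* This is needed only if $\psi_B(2)>1$, which forces $\beta<2$ or $B=1$. So Lemma 6 applies with $p=2$.

In case (b), let $V_k$ be a uniformly random subset of $V_{k-1}$ of size $K_k$. Give $f(x_i)$ the sign $y_i$ outside $V_B$, and independent uniform signs on $V_B$. The distribution is admissible because $|V_B|=m$.

Let $R=\{x_J\}$ be the chosen cell, and take $R_k=R$ for all $k$. Obtain $f_k$ by changing $f(x_J)$ to $y_J\gamma_k$. Condition (i) of Lemma 5 holds. By symmetry, given $f_{k-1}$, the index $J$ is uniform among the $K_{k-1}-K_k+1$ indices where $|f_{k-1}|=\gamma_{k-1}$. By (8), we may take $q_k=2t^\beta\gamma_{k-1}^{-\beta}/m$. Lemmas 5 and 6 give (7) whenever $n\le cmt^{-\beta-\psi_B(2)}$.

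In case (a), it suffices to show that $\Lambda_B\ge cmt^{-2}$. Use the same family with only the two margins $1$ and $t$, and apply the last claim of Lemma 4 with $M=m$.

*The term $m/\epsilon$.* Let $P_X$ be uniform on $K=\lfloor m/(3\epsilon)\rfloor$ points of an $m$-star. Use noiseless labels that differ from $y$ on a uniformly random set $F$ of size $m$. Let $\hat F$ be the set of indices where $\hat h$ differs from $y$, and let $J$ be uniform in $F$.

Success implies $|\hat F\triangle F|\le m/3$. A learner that succeeds with probability at least $3/4$ therefore has
$$\mathbb P(J\in\hat F,\ |\hat F|\le2m)\ge1/2.$$
Now run the same learner with $F\setminus\{J\}$ in place of $F$. Given that run and $F\setminus\{J\}$, the index $J$ is uniform over $K-m+1$ values. The two runs coincide unless the second queries $x_J$. The displayed probability is thus at most $(n+2m)/(K-m+1)$, which gives $n\ge cm/\epsilon$. ∎

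### B.3 Proof of Theorem 3 (Nonparametric Setting)

Put $p=2+D/\alpha$. Then $\kappa_B=\psi_B(p)\ge p-\beta\ge2$.

#### B.3.1 Upper Bound

Take $t=c\,\epsilon^{1/(1+\beta)}$. For fixed $x$ and a fixed level, the cubes containing $x$ undergo Screen with label means within $\tau_k/4$ of $f(x)$. So Lemma 2 applies with $z=f(x)$.

Suppose that $\gamma_j\le|f(x)|<2\gamma_j$. The prediction at $x$ is wrong only if level $j$ fails to return the correct sign, or a lower level returns the wrong one. Since $\lambda_\ell4^{j-\ell}\ge\lambda_j$ for $\ell\le j$, this has probability at most
$$2e^{-\lambda_j}+\sum_{\ell<j}e^{-\lambda_\ell4^{j-\ell}}\le(j+2)e^{-\lambda_j}.$$
Therefore
$$\mathbb E\,\mathcal E(\hat h)\le at^{1+\beta}+\sum_{j\ge0}a(2\gamma_j)^{1+\beta}(j+2)e^{-\lambda_j}\le Ct^{1+\beta}.$$

By Lemma 2(c) and (4), the cubes that a level samples in batch $k$ have expected total mass at most $C\tau_{k-1}^\beta$. Each has mass at least $br_k^D\ge c\tau_k^{D/\alpha}$. By Lemma 1, level $\ell$ thus uses at most $C\lambda_\ell\gamma_\ell^{-\kappa_B}$ labels in expectation. Since $\kappa_B\ge2$, the sum over levels is at most $Ct^{-\kappa_B}$. Markov's inequality, applied to both the risk and the number of labels, gives the claim.

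#### B.3.2 Lower Bound

Let $P_X$ be uniform. Distances are in $\ell_\infty$, and we ignore cube boundaries, which almost surely contain no pool point. The *core* of a cube is the concentric cube of half the side.

Choose $t$ with $t^{1/\alpha}$ a power of two and $t^{1+\beta}$ within a constant factor of $C_4\epsilon$, where $C_4$ is large. Apply Lemma 6 with a small constant $\eta$, and suppose first that case (b) holds.

Round each $\gamma_k$ down to the form $r_k^\alpha$, where $r_k=2^{-u_k}$ and $u_k$ is an integer. This changes the bounds in Lemma 6(b) only by constant factors. Put $v_k=\lceil\alpha\beta u_k/D\rceil$. Since $\alpha\beta\le D$ and $\eta$ is small,
$$2\le v_k-v_{k-1}\le u_k-u_{k-1}.$$
Hence $w_k=2^{-(v_k-v_{k-1})}r_{k-1}$ lies in $[r_k,r_{k-1}/4]$.

*The cubes.* Let $\mathcal Q_0=\{[0,1]^D\}$. Independently for each $Q\in\mathcal Q_{k-1}$, choose $Q'$ uniformly among the dyadic cubes of side $w_k$ that tile the core of $Q$. Let $\mathcal Q_k$ consist of all dyadic cubes of side $r_k$ inside the chosen cubes $Q'$. Their total volume is
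$$\mu_k=2^{-Dv_k}\in[2^{-D}\gamma_k^\beta,\ \gamma_k^\beta].$$
The cells of the sign family are the members of $\mathcal Q_B$.

*The function.* For $Q\in\mathcal Q_k$ with $k<B$ and $x\in Q\setminus Q'$, set
$$\phi(x)=\min\{r_k,\ r_{k+1}+4\operatorname{dist}(x,Q')\}.$$
On a cell $Q$, set $\phi=r_B$ if $\sigma_Q=1$, and otherwise set
$$\phi(x)=\max\{-r_B,\ r_B-8\operatorname{dist}(x,\partial Q)\}.$$
On each cube of $\mathcal Q_k$ we have $|\phi|\le r_k$, with $\phi=r_k$ on the boundary. The pieces therefore join continuously, and $\phi$ is $8$-Lipschitz. Thus $f=\operatorname{sign}(\phi)|\phi|^\alpha$ is $\alpha$-Hölder with constant at most $16$.

*The noise condition.* We show that $P_X(|\phi|\le z)\le2^Dz^{\alpha\beta}$, which is (1) with $a=2^D$. This is trivial for $z\ge1$.

If $r_{k+1}\le z<r_k$, then $|\phi|\le z$ holds only within distance $z/4$ of the cubes $Q'$ chosen inside members of $\mathcal Q_k$. The volume of this set is at most
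$$\mu_k\Bigl(\frac{w_{k+1}+z/2}{r_k}\Bigr)^D\le2^D\max\{\mu_{k+1},\ \mu_k(z/r_k)^D\}\le2^Dz^{\alpha\beta}.$$
If $z<r_B$, the set consists of one layer of thickness $z/4$ in each negative cell. Its volume is at most $D\mu_Bz/r_B\le Dz^{\alpha\beta}$, because $\alpha\beta\le1$.

*From guesses to risk.* On the core of a cell $Q$ we have $f=\sigma_Qt$. Let $\hat\sigma_Q$ be the majority value of $\hat h$ on that core. If a fifth of the guesses are wrong, then
$$\mathcal E(\hat h)\ge2^{-D}\mu_Bt/10>\epsilon$$
for large $C_4$. By Lemma 4, it remains to establish (7).

*Hiding the cell.* Let $R_k\in\mathcal Q_k$ be the cube containing the chosen cell $R$. For $0\le k<B$, obtain $f_k$ by repeating the construction inside $R_k$ with fresh randomness. Condition (i) of Lemma 5 holds.

All cubes of one generation have equally many descendants, and resampling preserves the law of the configuration. So, given the configuration defining $f_{k-1}$, the cube $R_{k-1}$ is uniform in $\mathcal Q_{k-1}$. Given $R_{k-1}$ as well, $R_k$ is uniform among the dyadic cubes of side $r_k$ in its core. Hence any point lies in $R_k$ with conditional probability at most
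$$\frac{r_{k-1}^D}{\mu_{k-1}}\Bigl(\frac{2r_k}{r_{k-1}}\Bigr)^D\le4^D\gamma_k^{D/\alpha}\gamma_{k-1}^{-\beta}=:q_k.$$
Lemmas 5 and 6 give (7) whenever $n\le ct^{-\kappa_B}$.

Finally, suppose that case (a) of Lemma 6 holds. Use the same construction with only the two margins $1$ and $t$. It has $M\ge2^{-D}t^{\beta-D/\alpha}$ cells. The last claim of Lemma 4 gives $\Lambda_B\ge ct^{-(p-\beta)}$, which is $\Omega(t^{-\kappa_B})$ in this case. ∎
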